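# The True Asymptotic Efficiency of Myopic Ranking and Selection Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking and selection (R&S) seeks the design with the largest mean among finitely many simulated designs. Three popular myopic procedures, APCS-B, AEOC-B and APCS-S, give each new sample to the design that most improves an approximate measure of selection quality. Li, Gao and Shi stated that their sample allocations always converge to the rate-optimal allocation. We show that this is true for two designs and false for almost every instance with three or more designs. We then prove a guarantee that takes its place. On hard instances, the three procedures attain a fraction at least $(3+2\sqrt2)/6\approx0.971$ of the optimal rate, up to an error that vanishes as the instance gets harder. The bound is uniform in the number of designs and in the variances. The constant cannot be raised to one, and no positive constant holds for all instances.

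## 1 Introduction

Discrete-event dynamic systems are usually compared by simulation, and each run can be expensive. Ranking and selection (R&S) asks how to divide a limited number of runs among the designs. The final choice is judged by the probability of correct selection (PCS) or the expected opportunity cost (EOC).

Two classes of methods are common. The first starts from optimality conditions for the sample allocation [2, 3, 4], and includes sequential procedures that provably meet them [5, 6]. The second consists of myopic allocation procedures (MAPs), which greedily improve a Bonferroni or Slepian approximation of PCS or EOC [7, 8, 9]. MAPs are simple and perform well in tests. Li, Gao and Shi [1, Theorem 3.2] explained this by stating that three MAPs satisfy the optimality conditions in the limit, almost surely and on every normal instance.

We study the same three procedures, without modification, and obtain three results.

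- The statement of [1] holds for two designs. With three or more designs it fails, with probability one, on almost every instance. It also fails on every such instance whose gaps do not exceed the standard deviations. There the best design is permanently under-sampled.
- On hard instances, the allocations attain a fraction at least $(3+2\sqrt2)/6-o(1)$ of the optimal rate. It suffices that all gaps are small, or that the smallest gap alone is small enough for the number of designs.
- The loss persists as the gaps shrink proportionally to zero, unless all non-best means are equal. Without hardness, the attained fraction can be $O(1/M)$ with $M$ designs.

Two streams of literature are related. The first analyzes other sequential rules. Ryzhov [10] found that Student tails change the limiting allocation of expected improvement, and Du, Ryzhov and Gao [11] derived the optimal posterior rate under unknown variances. Russo [12] and Goldberger and Rudi [13] proved that their rules attain half of the optimal posterior rate, with no hardness assumption. These results do not cover the MAPs, for which we know of no earlier valid efficiency bound. The second stream shows that the error exponent of an adaptive procedure can differ from the rate of its limiting allocation [14, 15]. Like the theorem of [1], our results concern the allocation.

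Our proofs borrow two tools. Fluid limits and their regular points come from queueing theory [16], and fluid dynamics were used for best-arm identification in [17]. Capped exponential weights come from online learning [18].

Section 2 gives the setting, Section 3 the results, and Section 4 two examples. Section 5 concludes, and the proofs are in the appendix.

## 2 Preliminaries

### 2.1 Optimality Conditions

There are $M\ge2$ designs. Design $j$ produces i.i.d. $\mathcal N(\mu_j,\sigma_j^2)$ samples with $\sigma_j>0$, independently of the other designs. The best design $b$ is unique. For $i\ne b$, the gap is $\delta_i=\mu_b-\mu_i>0$. The smallest and largest gaps are $\delta_{\min}$ and $\delta_{\max}$. For a positive vector $x$, put

$$s_i=\frac{\sigma_i^2}{x_i}+\frac{\sigma_b^2}{x_b},\qquad R_i(x)=\frac{\delta_i^2}{2s_i},\qquad u_i=\frac{x_i/\sigma_i}{x_b/\sigma_b},\qquad Q(x)=\sum_{i\ne b}u_i^2. \tag{1}$$

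A static allocation with proportions $\alpha$ drives $1-\mathrm{PCS}$ and EOC to zero at the exponential rate $\Gamma(\alpha)=\min_{i\ne b}R_i(\alpha)$. The maximum rate $\Gamma^*$ is attained only at the unique solution $\alpha^*$ of

$$Q(\alpha)=1,\qquad R_i(\alpha)=R_j(\alpha)\quad\text{for all }i,j\ne b; \tag{2}$$

see [3, 4]. We call $\mathrm{eff}(\alpha)=\Gamma(\alpha)/\Gamma^*$ the *efficiency* of $\alpha$.

### 2.2 Algorithm Description

After $n$ samples in total, let $N_j=N_j^{(n)}$, $\hat\mu_j$ and $\hat\sigma_j^2$ be the sample size, sample mean and sample variance of design $j$. Let $\alpha^{(n)}=N^{(n)}/n$ and $\hat b=\arg\max_j\hat\mu_j$. For $i\ne\hat b$, define

$$\hat s_i=\frac{\hat\sigma_i^2}{N_i}+\frac{\hat\sigma_{\hat b}^2}{N_{\hat b}},\qquad d_i=\frac{\hat\mu_{\hat b}-\hat\mu_i}{\sqrt{\hat s_i}},\qquad \nu_i=\frac{\hat s_i^2}{\frac{\hat\sigma_i^4}{N_i^2(N_i-1)}+\frac{\hat\sigma_{\hat b}^4}{N_{\hat b}^2(N_{\hat b}-1)}}. \tag{3}$$

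Let $T_\nu$ be a Student variable with $\nu$ degrees of freedom. Each procedure builds its measure from pair losses $\ell_i$.

| Procedure | Pair loss $\ell_i$ | Measure to increase |
|---|---|---|
| APCS-B | $\mathbb P(T_{\nu_i}>d_i)$ | $1-\sum_{i\ne\hat b}\ell_i$ |
| AEOC-B | $\sqrt{\hat s_i}\,\mathbb E(T_{\nu_i}-d_i)^+$ | $-\sum_{i\ne\hat b}\ell_i$ |
| APCS-S | $\mathbb P(T_{\nu_i}>d_i)$ | $\prod_{i\ne\hat b}(1-\ell_i)$ |

The *gain* $g_j$ is the change in the measure when $N_j$ is replaced by $N_j+1$ in (3), with all estimates held fixed. These are the look-ahead formulas of [1, Section 2.2].

> **Myopic Allocation Procedure**
> 1. Take $N_0$ samples from every design.
> 2. Compute the estimates and the gains $g_1,\dots,g_M$.
> 3. Sample a design $I_n\in\arg\max_j g_j$ and return to step 2.

We assume $N_0\ge2$, and $N_0\ge3$ for AEOC-B. Every result below holds for each of the three procedures.

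## 3 Analysis of the Myopic Allocation Procedures

The pair losses do not decay at the rates $R_i$. To describe their actual rates, define for $i\ne b$

$$p_i=\frac{\sigma_i^2}{x_is_i},\quad q_i=1-p_i,\quad X_i=\frac{\delta_i^2p_i^2}{\sigma_i^2},\quad Y_i=\frac{\delta_i^2q_i^2}{\sigma_b^2},\quad z_i=p_iX_i+q_iY_i.$$

With $h(z)=\log(1+z)/z$, put

$$G_i(x)=R_i(x)h(z_i),\qquad a_i=\frac{\partial G_i}{\partial x_i},\qquad \beta_i=\frac{\partial G_i}{\partial x_b},$$

$$F_z(y)=\frac y2\big[h(z)-3h'(z)(y-z)\big],\qquad K_z(y)=\frac y2\big[h(z)-h'(z)(2y-3z)\big].$$

Let $W$ be the sample taken from $I_n$. Set $Z_n=(W-\mu_i)/\sigma_i$ if $I_n=i\ne b$, and $Z_n=(\mu_b-W)/\sigma_b$ if $I_n=b$. Each $Z_n$ is standard normal and independent of the past.

**Lemma 3.1.** *We have $a_i=F_{z_i}(X_i)$ and $\beta_i=F_{z_i}(Y_i)$. Consider a sample path on which every $N_j\to\infty$ and all estimates converge to the true values. With all coefficients evaluated at $x=N^{(n)}$,*

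$$\log\ell_i=-(1+o(1))\,G_i(N^{(n)}), \tag{4}$$

$$g_i=\ell_i\big(1-e^{-a_i}+o(1)\big),\qquad g_b=\sum_{i\ne b}\ell_i\big(1-e^{-\beta_i}+o(1)\big). \tag{5}$$

*If $I_n=i$, let $y=X_i$, and if $I_n=b$, let $y=Y_i$. In either case,*

$$\log\frac{\ell_i^{(n+1)}}{\ell_i^{(n)}}=-F_{z_i}(y)+\frac{\sqrt y}{1+z_i}Z_n+K_{z_i}(y)(Z_n^2-1)+o(1)(1+Z_n^2). \tag{6}$$

Our first theorem strengthens the consistency statement of [1, Theorem 3.1] and identifies the quantities that the MAPs balance.

**Theorem 3.1.** *For every instance there is a nonrandom $m>0$ such that, almost surely, $\liminf_n\alpha_j^{(n)}\ge m$ for all $j$. In particular, $\hat b=b$ eventually. Almost surely, if $\alpha^{(n)}$ converges, its limit satisfies $G_i=G_j$ for all $i,j\ne b$.*

Since the proportions stay away from zero, the conclusion of [1, Theorem 3.2] is equivalent to $\alpha^{(n)}\to\alpha^*$ almost surely.

**Theorem 3.2.**

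*(i) If $M=2$, then $\alpha^{(n)}\to\alpha^*$ almost surely.*

*(ii) If $M\ge3$, then $\mathbb P(\alpha^{(n)}\to\alpha^*)=0$ for Lebesgue-almost every $(\mu,\sigma)$. The same holds for every instance with a common variance and $\delta_{\min}<\delta_{\max}$.*

*(iii) If $M\ge3$ and $\delta_i\le\sigma_i$ for all $i\ne b$, there is a nonrandom $\gamma>0$ such that $\liminf_nQ(\alpha^{(n)})\ge1+\gamma$ almost surely.*

**Remark 3.1.** Lemma 3.1 shows where the argument of [1, Appendix A.3] breaks down.

- Stage 2(ii) replaces the Student density by the normal density, although $d_i^2$ and $\nu_i$ have the same order. The correct exponent is given by (4).
- Stage 2(iv) asserts that ratios of gains tend to one. By (6), one observation multiplies a gain by a nondegenerate random factor.
- Stage 2(v) replaces a one-sample difference by a derivative. By (5), the relative gain is $1-e^{-a_i}$ rather than $a_i$. □

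We now turn to the main guarantee. Call an instance *$\epsilon$-hard* if

$$\delta_{\min}\le\epsilon\sigma_b\qquad\text{and}\qquad \#\{i\ne b:\delta_i>\epsilon\sigma_i\}\le\epsilon^3\sigma_b^2/\delta_{\min}^2 .$$

This holds for any $M$ if $\delta_i\le\epsilon\min(\sigma_i,\sigma_b)$ for all $i\neq b$. For $\epsilon\le1$, it also holds if $M\delta_{\min}^2\le\epsilon^3\sigma_b^2$, whatever the other gaps and variances are.

**Theorem 3.3.** *There are absolute constants $C,\epsilon_0>0$ such that, on every $\epsilon$-hard instance with $\epsilon\le\epsilon_0$, almost surely,*

$$\liminf_{n\to\infty}\mathrm{eff}(\alpha^{(n)})\ \ge\ \frac1{1+\kappa}-C\epsilon\log\frac1\epsilon\ \ge\ \frac{3+2\sqrt2}{6}-C\epsilon\log\frac1\epsilon,$$

*where $\kappa=\min\big\{(3-2\sqrt2)^2,\ \tfrac14(1-\delta_{\min}/\delta_{\max})^2\big\}$.*

The proof is in Appendix A.4, and we sketch it here. The gains keep fluctuating by factors of order one, so they cannot be equated. We follow a capped soft maximum of their logarithms instead. The caps are chosen so that a non-best design is sampled only when its weight is at its cap. The drift of this potential bounds the wasted samples by a variance, and an elementary inequality bounds that variance by the fraction $(3-2\sqrt2)^2$ of the optimal sampling cost.

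The last theorem shows that both the loss and some restriction on the instance are unavoidable.

**Theorem 3.4.**

*(i) Fix the variances, and let $\delta_i=\epsilon\bar\delta_i$ with fixed $\bar\delta_i>0$ that are not all equal. There is $\gamma>0$, independent of $\epsilon$, such that for all small $\epsilon$, almost surely,*
$$\liminf_nQ(\alpha^{(n)})\ge1+\gamma\qquad\text{and}\qquad\limsup_n\mathrm{eff}(\alpha^{(n)})\le1-\gamma.$$

*(ii) Let $M\ge80$ and let all variances be one. Let one gap be $\sqrt M$ and all other gaps be $M$. Then $\limsup_n\mathrm{eff}(\alpha^{(n)})\le144/M$ almost surely.*

Theorems 3.3 and 3.4(i) give a dichotomy. As the gaps shrink proportionally, the limiting efficiency tends to one if and only if all non-best means are equal.

## 4 Examples

The following examples need no simulation.

- **Three designs.** Take unit variances, $\delta_1^2=27/5$ and $\delta_2^2=32/5$. Then $(\alpha_b^*,\alpha_1^*,\alpha_2^*)=(5,4,3)/12$ and $R_1=R_2=1/2$. At this allocation $z_1=7/5$ and $z_2=19/10$, so
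$$G_1=\tfrac5{14}\log\tfrac{12}5\approx0.313,\qquad G_2=\tfrac5{19}\log\tfrac{29}{10}\approx0.280.$$
Near $\alpha^*$, the gain of design 1 is therefore exponentially smaller than that of design 2. Convergence to $\alpha^*$ would leave design 1 with finitely many samples, which is impossible.

- **Test functions.** The Rosenbrock and Goldstein–Price problems of [1, Section 4.1] each have a common variance and unequal gaps. By Theorem 3.2(ii), the MAPs converge to $\alpha^*$ on neither problem.

## 5 Conclusions and Discussion

With three or more designs, the MAPs generally miss the optimality conditions of R&S. In the limit of hard instances, however, they lose less than 2.9% of the optimal rate, for any number of designs and any variances. This supports their use on the problems where sampling is most costly.

Several questions remain open. We do not claim that $(3+2\sqrt2)/6$ is the best constant, only that the best constant is below one. We have not computed $C$ or $\epsilon_0$. For $M\ge3$, our bounds cover all limit points of $\alpha^{(n)}$, and we do not prove that a limit exists.

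## A.1 Proof of Lemma 3.1

We drop the index $i$ where no confusion can arise.

**Stage 1: Derivatives.** Let $v=(p^2/x_i+q^2/x_b)^{-1}$, so that $v\ge\min(x_i,x_b)$. The definitions give

$$X=\frac{2Rp}{x_i},\quad Y=\frac{2Rq}{x_b},\quad \frac YX=u^2,\quad z=\frac{2R}v=\delta^2\Big(\frac{p^3}{\sigma_i^2}+\frac{q^3}{\sigma_b^2}\Big),\quad G=\frac v2\log(1+z). \tag{A.1}$$

For a fixed instance, $z$ thus stays in a compact subset of $(0,\infty)$. Also $G$ lies between two positive constant multiples of $\min(x_i,x_b)$.

We have $x_i\partial_{x_i}p=-pq$, $\sigma_i^2\partial_{\sigma_i^2}p=pq$, $\partial_pz=3(X-Y)$, $q(X-Y)=X-z$ and $h+zh'=1/(1+z)$. The chain rule yields

$$\partial_{x_i}G=F_z(X),\qquad \frac{\sigma_i}{x_i}\partial_\delta G=\frac{\sqrt X}{1+z},\qquad \frac{\sigma_i^2}{x_i}\partial_{\sigma_i^2}G=-K_z(X). \tag{A.2}$$

The same formulas hold with $(b,Y)$ in place of $(i,X)$. Their right sides are continuous in $p\in[0,1]$ and in the parameters.

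We record two bounds for later use. Since $h'<0$ and $z$ lies between $X$ and $Y$,

$$F_z(y)\ge\tfrac y2h(z)\ge\tfrac12\log(1+y)\ \text{ for }y=\max(X,Y),\qquad F_z(y)\le\tfrac y2h(z)\ \text{ for }y=\min(X,Y). \tag{A.3}$$

Let $\omega=-zh'/h=1-z/((1+z)\log(1+z))$, which lies in $(0,1)$. Because $0\le qY\le z$,

$$\beta=\frac G{x_b}\Big[(1-3\omega)q+3\omega\frac{qY}z\Big],\qquad\text{and so}\qquad|\beta|\le\frac{3G}{x_b}. \tag{A.4}$$

**Stage 2: Student tails.** Put $\zeta=d^2/\nu$. Then

$$\mathbb P(T_\nu>d)=\frac1{2B(1/2,\nu/2)}\int_\zeta^\infty t^{-1/2}(1+t)^{-(\nu+1)/2}\,dt.$$

The AEOC-B loss is the same integral with the extra factor $\hat\delta(\sqrt{t/\zeta}-1)$, where $\hat\delta$ is the estimated gap. Substitute $1+t=(1+\zeta)e^{2y/\nu}$ and use $B(1/2,\nu/2)\sim\sqrt{2\pi/\nu}$. Dominated convergence gives, as $\nu\to\infty$,

$$\mathbb P(T_\nu>d)\sim\frac{(1+\zeta)^{-(\nu-1)/2}}{\sqrt{2\pi\nu\zeta}},\qquad \sqrt{\hat s}\,\mathbb E(T_\nu-d)^+\sim\frac{\hat\delta(1+\zeta)}{\nu\zeta}\,\mathbb P(T_\nu>d),$$

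uniformly for $\zeta$ in compact subsets of $(0,\infty)$.

Let a hat denote evaluation at $x=N$ and at the estimated parameters. By (A.1), $d^2=\hat z\hat v$ and

$$\frac1\nu-\frac1{\hat v}=\frac{\hat p^2}{N_i(N_i-1)}+\frac{\hat q^2}{N_b(N_b-1)}=(1+o(1))\frac{\hat X^2+\hat Y^2}{\hat z^2\hat v^2}.$$

Hence $\nu=\hat v-(\hat X^2+\hat Y^2)/\hat z^2+o(1)$. The derivative of $\frac\nu2\log(1+d^2/\nu)$ in $\nu$ is a continuous function of $d^2/\nu$. It follows that

$$\log\ell=-\hat G-k\log\hat v+\varphi(\hat p,\hat\delta,\hat\sigma_i,\hat\sigma_b)+o(1), \tag{A.5}$$

where $k\in\{1/2,3/2\}$ and $\varphi$ is continuous, including at $\hat p\in\{0,1\}$. The error tends to zero as $\min(N_i,N_b)\to\infty$, uniformly in $N_i/N_b$ and in estimates near the true values.

**Stage 3: Conclusions.** We have $\hat G/G\to1$ and $\log\hat v=o(G)$, which proves (4).

A look-ahead or an actual sample changes the last three terms of (A.5) by $o(1)$. By (A.2), the look-aheads at $i$ and at $b$ therefore multiply $\ell_i$ by $e^{-a_i}+o(1)$ and $e^{-\beta_i}+o(1)$. This proves (5) for the two additive measures. For APCS-S, telescope the difference of the two products and note that every factor tends to one.

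An actual sample $W$ from design $j$ changes its estimates by

$$\Delta\hat\mu_j=\frac{W-\hat\mu_j}{N_j+1},\qquad \Delta\hat\sigma_j^2=\frac{(W-\hat\mu_j)^2}{N_j+1}-\frac{\hat\sigma_j^2}{N_j}.$$

For $j\in\{i,b\}$, this gives $N_j\Delta\hat\delta=-\sigma_jZ_n$ and $N_j\Delta\hat\sigma_j^2=\sigma_j^2(Z_n^2-1)$, up to errors $o(1)(1+Z_n^2)$. The mean value theorem and (A.2) now give (6). □

## A.2 Proof of Theorem 3.1

We work on the almost sure event where the strong law holds, all sample variances are positive, and no sample mean equals a true mean or a sample mean of another design.

**Stage 1: In every pair, at least one look-ahead strictly lowers the loss.** For a fixed positive estimated gap, $\ell$ is strictly increasing in $\hat s$. It is also nonincreasing in $\nu$. Indeed, $\mathbb P(T_\nu>d)=\mathbb E\,\Phi(-d\sqrt{\chi^2_\nu/\nu})$ is the mean of a convex function of $\chi_\nu^2/\nu$, and these variables can be realized as a reverse martingale in $\nu$. The AEOC-B loss is an integral of such tails.

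Both look-aheads lower $\hat s$, so it suffices that one of them does not lower $\nu$. Let the two designs have sample sizes $x,y\ge2$ and contribute fractions $p,q$ of $\hat s$. Label them so that $p/(x-1)\ge q/(y-1)$. Since $1/\nu=p^2/(x-1)+q^2/(y-1)$, we have $\nu p\ge x-1$. Raising $x$ by one gives $\tilde\nu=A^2/B$, where

$$A=1-\frac p{x+1},\qquad B=\frac1\nu-p^2\Big(\frac1{x-1}-\frac x{(x+1)^2}\Big).$$

From $A^2/B\ge2\nu A-\nu^2B$ we obtain

$$\tilde\nu-\nu\ge\nu p\Big[\nu p\Big(\frac1{x-1}-\frac x{(x+1)^2}\Big)-\frac2{x+1}\Big]\ge\nu p\,\frac{x-1}{(x+1)^2}>0.$$

**Stage 2: Every design is sampled infinitely often.** We argue by contradiction, as in [1]. Suppose the set $\mathcal B$ of finitely sampled designs is nonempty. Take a subsequence on which $\hat b=k$ and $I_n=j\notin\mathcal B$ are constant. A pair $\{i,k\}$ is of one of three types.

- Neither member is in $\mathcal B$. Then $\nu\to\infty$ and $\hat s\to0$, and a look-ahead multiplies $d$ by $1+o(1)$. Both look-aheads change the loss by $o(1)$.
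- Exactly one member is in $\mathcal B$, with final sample size $y$ and sample variance $\hat\sigma^2$. Then $(\hat s,\nu)\to(\hat\sigma^2/y,\,y-1)$, and the estimated gap has a positive limit. The look-ahead at this member moves the limit to $(\hat\sigma^2/(y+1),\,y)$, so its reduction of the loss has a positive limit. The other look-ahead changes the loss by $o(1)$.
- Both members are in $\mathcal B$. Then the pair is eventually constant, and Stage 1 applies.

It follows that $g_j\to0$. Suppose some $i\in\mathcal B\setminus\{k\}$ reduces its own loss by an amount with a positive limit. Then $\liminf g_i>0$. If there is no such $i$, then $k\in\mathcal B$, and the look-ahead at $k$ reduces every loss by such an amount. Then $\liminf g_k>0$. These conclusions include APCS-S, whose factors lie in $[1/2,1]$. Both contradict the choice of $j$. Hence Lemma 3.1 applies.

**Stage 3: Positive proportions.** In this stage, constants are positive and depend only on the instance. Write (5) as $g_i=\ell_iA_i$ and $g_b=\sum_i\ell_iB_i$. By (A.2) and (A.3), for large $n$ we have $|A_i|,|B_i|\le m_1$ and $\max(A_i,B_i)\ge m_2$.

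Let $P=\{i:A_i\ge m_2\}$ and $g^*=\max_jg_j$. Then $g^*>0$, and

$$\sum_{i\in P}\ell_i\le\frac{Mg^*}{m_2},\qquad g^*\ge g_b\ge m_2\sum_{i\notin P}\ell_i-m_1\sum_{i\in P}\ell_i.$$

Thus $g^*\ge m_3\max_i\ell_i$. Some term $\ell_iA_i$ or $\ell_iB_i$ of the winning gain is then at least $m_3\max_j\ell_j/M$. By (4), for every large $n$ there is therefore an $i\ne b$ with

$$I_n\in\{i,b\},\qquad \frac{\partial G_i}{\partial x_{I_n}}\ge m_4,\qquad G_i(N)\le(1+o(1))\min_{j\ne b}G_j(N). \tag{A.6}$$

The derivative bound keeps $p_i$ away from zero if $I_n=i$, and keeps $q_i$ away from zero if $I_n=b$. So $N_{I_n}\le m_5\min(N_i,N_b)$. Each $G_j(N)$ is comparable to $\min(N_j,N_b)$, so the last inequality in (A.6) gives $N_{I_n}\le m_6\min_jN_j$.

Sample sizes never decrease, and every design is sampled infinitely often. Hence $\max_jN_j\le m_6\min_jN_j+1$ eventually, which bounds the proportions from below. Finally, apply (A.6) at the times when a given $i\ne b$ is sampled. If $\alpha^{(n)}$ converges, this shows $G_i=\min_jG_j$ at the limit. □

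## A.3 Proof of Theorem 3.2

By Theorem 3.1, $\alpha^{(n)}$ eventually lies in a nonrandom compact set of positive allocations. We will use the following observation. The quantity $Q$ falls only when $b$ is sampled, and then only by $o(1)$. Since $b$ is sampled infinitely often, $\liminf_nQ\ge y$ whenever $b$ is eventually sampled only at times with $Q>y$.

**(i)** Fix $\gamma>0$. If $Q=Y/X\le1-\gamma$, then (A.3) bounds $a-\beta$ below by a positive constant. By (5), $b$ is not sampled at such times for large $n$. So $\liminf_nQ\ge1-\gamma$. The symmetric argument gives $\limsup_nQ\le1+\gamma$.

**(ii)** The $R_i(\alpha^*)$ are equal and $h$ is strictly decreasing. By Theorem 3.1 and (A.1), convergence to $\alpha^*$ thus requires all $v_i(\alpha^*)$ to be equal. Put $x=\alpha^*/(2\Gamma^*)$. Then (2) gives

$$u_i=\frac{\sigma_i\sigma_b}{\delta_i^2x_b-\sigma_b^2},\qquad\sum_{i\ne b}u_i^2=1.$$

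The sum has a negative derivative in $x_b$ on $(\sigma_b^2/\delta_{\min}^2,\infty)$. By the implicit function theorem, $\alpha^*$ is real-analytic on the connected set of positive $(\delta,\sigma)$.

Under a common variance,

$$v_i=\alpha_b^*\,\frac{u_i(1+u_i)}{1-u_i+u_i^2}.$$

This is strictly increasing in $u_i\in(0,1)$, because its derivative has the sign of $1+2u_i-2u_i^2$. Unequal gaps give unequal $u_i$, and hence unequal $v_i$. This proves the common-variance claim. It also shows that the analytic function $v_i(\alpha^*)-v_j(\alpha^*)$ is not identically zero, so its zero set is Lebesgue-null.

**(iii)** Fix $z\in(0,1]$, and let

$$m_z=\frac{1-(1+z)^{-1/2}}z=\frac1{1+z+\sqrt{1+z}}\le\frac1{2+z},\qquad \psi(y)=\frac{F_z(y)+\log(1-m_zy)}y.$$

Then $\psi(z)=0$. Also $-h'(z)=\int_0^1t(1+tz)^{-2}dt\ge\frac12(1+z)^{-2}$. Expanding the logarithm gives, for $0<y\le1$,

$$\psi'(y)>-\tfrac32h'(z)-\sum_{k\ge2}m_z^k\ge\frac3{4(1+z)^2}-\frac1{(1+z)(2+z)}>0.$$

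Consider a positive allocation with $Q\le1$. As $M\ge3$, each $u_i<1$, so $Y_i<z_i<X_i\le1$. Taking $z=z_i$, we get $\psi(Y_i)<0<\psi(X_i)$. Equivalently, $1-e^{-\beta_i}<m_zY_i$ and $1-e^{-a_i}>m_zX_i$. Therefore $a_i>0$ and

$$\rho_i:=\frac{1-e^{-\beta_i}}{1-e^{-a_i}}<u_i^2,\qquad\text{so that}\qquad\sum_{i\ne b}\rho_i^+<1.$$

By compactness, there is $\gamma>0$ such that $a_i\ge\gamma$ and $\sum_i\rho_i^+\le1-\gamma$ at all points of our compact set with $Q\le1+\gamma$. At such points, (5) gives $g_b\le(1-\gamma+o(1))\max_{i\ne b}g_i$, and this maximum is positive. So $b$ is eventually not sampled there, and the opening observation completes the proof. □

## A.4 Proof of Theorem 3.3

In this section, $C$ and the constants in $O(\cdot)$ are absolute, and $\epsilon$ is below an absolute threshold. Put $\chi=\delta_{\min}^2/\sigma_b^2\le\epsilon^2$ and $\eta=C_0\epsilon\log(1/\epsilon)$. The absolute constant $C_0$ is chosen in Stage 2.

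**Stage 1: Fluid limits.** Fix a sample path outside the null set of Theorem 3.1 and the null sets of the strong laws used in Stage 4. Let $\alpha^{(n_k)}$ be any convergent subsequence. By the Arzelà–Ascoli theorem, we may assume that $N^{(\lfloor n_kt\rfloor)}/n_k\to x(t)$ locally uniformly on $(0,1]$. The limit is nondecreasing and Lipschitz, with $\sum_jx_j(t)=t$ and $x_j(t)\ge mt$.

The function $\Lambda(t)=\min_iG_i(x(t))$ is Lipschitz, and $\Lambda(0+)=0$. Since $h\le1$, we have $\Lambda(t)\le\Gamma(x(t))$. Call $t\in(0,1)$ *regular* if $x$ and $\Lambda$ are differentiable at $t$. Almost every $t$ is regular, so it suffices to prove that

$$\lambda:=\Lambda'(t)\ge\Big(\frac1{1+\kappa}-C\eta\Big)\Gamma^*\qquad\text{at every regular }t. \tag{A.7}$$

Fix a regular $t$. Let $f=x'(t)$, which is a probability vector, and let $S=\{i\ne b:G_i(x(t))=\Lambda(t)\}$. From now on all coefficients are evaluated at $x(t)$. For $i\in S$, the function $G_i(x(\cdot))-\Lambda(\cdot)$ has a minimum at $t$. Hence

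$$a_if_i+\beta_if_b=\lambda\qquad(i\in S). \tag{A.8}$$

We study the window of iterations $n_kt\le n<n_k(t+\tau)$. Statements about the window hold for small $\tau$ and then large $k$, and $o(1)$ refers to $k\to\infty$ followed by $\tau\to0$. By (4) and (A.6), non-best designs outside $S$ have exponentially smaller losses and are not sampled in the window.

**Stage 2: The sampling rule in the window.** We have $\Gamma(x)\le\chi x_b/2$ for all $x$. Thus $\Gamma^*\le\chi/2$, and (A.4) gives $|\beta_i|\le3\chi/2$ for $i\in S$. If $i\in S$ and $Y_i\ge X_i$, then (A.3) gives $Y_i\le e^{3\chi}-1\le4\epsilon^2$.

Let $J=\{j\in S:X_j\le4\epsilon^2\}$. For $j\in J$, all of $X_j,Y_j,z_j$ are at most $4\epsilon^2$. Therefore

$$a_j=\tfrac{X_j}2(1+O(\epsilon^2)),\qquad\beta_j=\tfrac{Y_j}2(1+O(\epsilon^2)),\qquad r_j:=\frac{\beta_j}{a_j}=u_j^2(1+O(\epsilon^2)). \tag{A.9}$$

Since $\sqrt{Y_j}=2R_j\sigma_b/(x_b\delta_j)$, we also have

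$$\theta_j:=\sqrt{\beta_j}=\frac{\sqrt2\,\Lambda(t)\,\sigma_b}{x_b\,\delta_j}(1+O(\epsilon^2)). \tag{A.10}$$

For $i\in S\setminus J$ we have $X_i>Y_i$, so $a_i\ge\epsilon^2$ by (A.3). Such a design has $\delta_i>\epsilon\sigma_i$, so there are at most $\epsilon^3/\chi$ of them. Let $\rho_i=(1-e^{-\beta_i})/(1-e^{-a_i})$. Using (A.8), we conclude that

$$\sum_{i\in S\setminus J}|\rho_i|=O(\epsilon),\qquad\text{and}\qquad\sum_{i\in S\setminus J}f_i\le2\epsilon\ \text{ if }\lambda\le\Gamma^*. \tag{A.11}$$

For $i\in S$, put $U_i=\log[\ell_i^{(n)}(1-e^{-a_i})]$, and let $U^*=\max_{i\in S}U_i$. Write $U=(U_j)_{j\in J}$ and $L_c(U)=\log\sum_{j\in J}c_je^{U_j}$. In the window, (5) becomes

$$g_i=(1+o(1))e^{U_i}\quad(i\in S),\qquad g_b=(1+O(\epsilon^2))e^{L_r(U)}+O(\epsilon)e^{U^*}.$$

Comparing these gains shows that

$$I_n=j\in J\ \Rightarrow\ U_j\ge L_r(U)-C\epsilon,\qquad\qquad I_n=b\ \Rightarrow\ U^*\le L_r(U)+C\epsilon. \tag{A.12}$$

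In particular,

$$f_b>0\ \Rightarrow\ \sum_{j\in J}r_j\ge e^{-C\epsilon}. \tag{A.13}$$

By (6), a sample from design $I$ changes $U$ by $D^I(Z_n)+o(1)(1+Z_n^2)$, where $D^I$ is a fixed vector of quadratic polynomials. It is zero unless $I\in J\cup\{b\}$. For $j\in J$, only coordinate $j$ of $D^j$ is nonzero, and

$$\mathbb ED_j^j=-a_j,\qquad \mathbb ED_j^b=-\theta_j^2,\qquad D_j^b(Z)=\sqrt2\,\theta_jZ+O(\epsilon\theta_j)(1+Z^2).$$

Put $\varsigma_j=\sqrt{a_j}$ and $\varsigma_b=\max_{j\in J}\theta_j$. Then $\|D^I\|_\infty\le C\varsigma_I(1+Z^2)$ and $\varsigma_I\le2\epsilon$. Since $Z^2$ has an exponential tail, we can fix $C_0$ so that

$$\mathbb E\big[\|D^I\|_\infty^2;\ \|D^I\|_\infty>\eta/4\big]\le\epsilon\varsigma_I^2. \tag{A.14}$$

For a probability vector $\pi$ on $J$, Taylor's theorem gives $\log\sum_j\pi_je^{D_j}=\pi\cdot D+\frac12\mathrm{Var}_\pi D+O(\|D\|_\infty^3)$. Taking expectations,

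$$\mathbb E\log\sum_j\pi_je^{D_j^b}=-\sum_j\pi_j\theta_j^2+\mathrm{Var}_\pi\theta+O(\epsilon\varsigma_b^2)=-(\pi\cdot\theta)^2+O(\epsilon\varsigma_b^2). \tag{A.15}$$

**Stage 3: A capped potential.** Take positive caps $(c_j)_{j\in J}$ with $\sum_jc_j>1$. Let $\Pi_c$ be the set of probability vectors $\pi\le c$, and define

$$V(U)=\max_{\pi\in\Pi_c}\sum_j\pi_j\big(U_j-\log(\pi_j/c_j)\big).$$

This function is convex and nondecreasing, and $V(U+y\mathbf 1)=V(U)+y$. Hence it is 1-Lipschitz in the supremum norm.

Let $w=w(U)$ be the unique number for which the weights $\pi_j(U)=c_j\min(1,e^{U_j-w})$ sum to one. For $\pi'\in\Pi_c$, the objective at the point $U+D$ equals

$$\pi'\cdot D-\mathrm{KL}\big(\pi'\,\|\,\pi(U)\big)+w+\sum_j\pi_j'(U_j-w)^+.$$

The last sum is maximized at $\pi'=\pi(U)$. Taking $D=0$ shows that $\pi(U)$ is the unique maximizer, so $\nabla V(U)=\pi(U)$. For general $D$, we obtain

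$$\pi(U)\cdot D\le V(U+D)-V(U)\le\log\sum_j\pi_j(U)e^{D_j}. \tag{A.16}$$

By Hoeffding's lemma, the two bounds differ by at most $\|D\|_\infty^2/2$. We need two further facts.

(a) Always $w\le L_c(U)$. If $\max_jU_j\le L_c(U)$, then $w=V(U)=L_c(U)$. Both statements follow from the equation for $w$ and the formula above.

(b) Replacing $c$ by $c'$ changes $\pi(U)$ by at most $2\|c-c'\|_1$ in $\ell^1$. Indeed, changing the caps with $w$ fixed moves the vector, and hence its sum, by at most $\|c-c'\|_1$. Adjusting $w$ then restores the sum by moving all coordinates in one direction.

**Stage 4: Drift inequalities.** For a probability vector $\pi$ on $J$, put

$$\Xi(c,\pi)=\sum_{j\in J}(c_j-\pi_j)a_jf_j-f_b\mathrm{Var}_\pi\theta=\sum_{j\in J}c_ja_jf_j+f_b(\pi\cdot\theta)^2-\lambda.$$

The two expressions agree by (A.8). We prove the following, assuming in each case that $\sum_jc_j>1$:

$$c=e^{-\eta}r\ \text{ and }\ \pi\text{ minimizes }\pi\cdot\theta\text{ on }\Pi_c\quad\Rightarrow\quad\Xi(c,\pi)\le C\epsilon\lambda, \tag{A.17}$$

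$$c=e^{\eta}r\ \text{ and }\ \pi\text{ maximizes }\pi\cdot\theta\text{ on }\Pi_c\quad\Rightarrow\quad\Xi(c,\pi)\ge-C\epsilon\lambda. \tag{A.18}$$

*Averaging.* Define the drift $\Delta_n=\mathbb E_ZV(U+D^{I_n}(Z))-V(U)$, with $U$ taken at iteration $n$. We claim that its average over the window is $-\lambda+o(1)$.

First fix nonrandom values of $J$, of the caps, of the additive constants in $U$, and of the coefficients of the $D^I$. Consider the variables
$$V(U+D^{I_n}(Z_n))-V(U)-\Delta_n,$$
set to zero when $\hat b\ne b$. They are martingale differences with bounded conditional variances. Their partial sums are therefore $o(n)$ almost surely, simultaneously for all rational values of the parameters.

By (b) and the Lipschitz property, a small change of the parameters changes the $n$th difference by at most a small multiple of $1+Z_n^2$, uniformly in $U$. Almost surely, $n^{-1}\sum_{l\le n}Z_l^2\to1$. So the partial sums are $o(n)$ for all real values at once, including those determined by our sample path.

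By (4) and (A.8), every coordinate of $U$ changes over the window by $-n_k\tau(\lambda+o(1))$. The same is then true of $V(U)$. The errors $o(1)(1+Z_n^2)$ in the increments of $U$ add up to $o(n_k\tau)$. This proves the claim.

In the window, design $j$ is sampled with frequency $f_j+o(1)$. We will also use $f_b\varsigma_b^2\le\lambda$, which follows from (A.8).

*Proof of (A.17).* Suppose $j\in J$ is sampled. By (A.12) and (a), $U_j\ge w+\eta/2$. Moving $U_j$ by any $y\ge-\eta/2$ then leaves $w$ unchanged and keeps $\pi_j(U)=c_j$. A move by any $y<0$ cannot raise $w$, so it keeps $\pi_j(U)\ge c_je^y\ge c_j(1+y)$. Integrating the gradient and using (A.14),

$$\Delta_n\le c_j\mathbb ED_j^j+c_j\mathbb E\big[(D_j^j)^2;\ |D_j^j|>\eta/2\big]\le-(1-\epsilon)c_ja_j.$$

If $b$ is sampled, (A.15) and (A.16) give $\Delta_n\le-(\pi\cdot\theta)^2+C\epsilon\varsigma_b^2$. Averaging over the window yields

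$$(1-\epsilon)\sum_jc_ja_jf_j+f_b(\pi\cdot\theta)^2\le(1+C\epsilon)\lambda,$$

which implies (A.17).

*Proof of (A.18).* If $j\in J$ is sampled, the lower bound in (A.16) gives $\Delta_n\ge-c_ja_j$. If $b$ is sampled, (A.12) gives $\max_jU_j\le L_c(U)-\eta/2$. When $\|D^b\|_\infty\le\eta/4$, fact (a) applies to both $U$ and $U+D^b$, so the upper bound in (A.16) is an equality. Otherwise that bound is off by at most $\|D^b\|_\infty^2/2$. By (A.14) and (A.15), $\Delta_n\ge-(\pi\cdot\theta)^2-C\epsilon\varsigma_b^2$. Averaging gives (A.18).

**Stage 5: Proof of (A.7).** We may assume $\lambda\le\Gamma^*$. By (A.11), $f_b+\sum_{j\in J}f_j\ge1-2\epsilon$. With (A.13), this shows that $J$ is nonempty, and so $\lambda\ge0$.

Let $c=e^{-\eta}r$. If $\sum_jc_j\le1$, take $\pi=c$. Otherwise, fill the caps in increasing order of $\beta_j$ until the total mass is one, and call the result $\pi$. This vector minimizes $\pi\cdot\theta$ on $\Pi_c$. In both cases put $H=\sum_j\pi_j/\beta_j$.

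The Cauchy–Schwarz inequality, applied to $1=(p_j+q_j)^2$, gives

$$\Gamma^*=R_j(\alpha^*)\le\tfrac12(X_j\alpha_j^*+Y_j\alpha_b^*)\le(1+C\epsilon^2)(a_j\alpha_j^*+\beta_j\alpha_b^*).$$

Multiply by $\pi_j/\beta_j$ and sum over $J$. Since $\pi_j\le r_j$ and $\sum_j\pi_j\le1$, we get

$$\Gamma^*H\le1+C\epsilon^2. \tag{A.19}$$

Next, (A.8) and $c_ja_j/\beta_j=e^{-\eta}$ give the identity

$$e^{-\eta}\sum_{j\in J}f_j+f_b\sum_j\pi_j=\lambda H+E,\qquad E:=\sum_j\frac{(c_j-\pi_j)a_jf_j}{\beta_j}. \tag{A.20}$$

By (A.13), the left side is at least $e^{-2\eta}(1-2\epsilon)$. It remains to bound $E$, which is zero if $\sum_jc_j\le1$.

Suppose $\sum_jc_j>1$, and let $\beta_*$ be the largest $\beta_j$ with $\pi_j>0$. Then $c_j>\pi_j$ only if $\beta_j\ge\beta_*$. Put $\xi_j=\theta_j/\sqrt{\beta_*}$. By (A.17) and $f_b\beta_*\le\lambda$,

$$E\le\frac{f_b\mathrm{Var}_\pi\theta+C\epsilon\lambda}{\beta_*}\le\frac\lambda{\beta_*}\big(\mathrm{Var}_\pi\xi+C\epsilon\big).$$

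On the support of $\pi$ we have $0<\xi_j\le1$, and so $\sum_j\pi_j\xi_j^{-2}=\beta_*H\ge1$.

Let $y_0=2\sqrt2-2$. Then $y_0^2/4=1-y_0=3-2\sqrt2$, so $|y(y-y_0)|\le3-2\sqrt2$ on $[0,1]$. Consequently,

$$\mathrm{Var}_\pi\xi\le\sum_j\pi_j(\xi_j-y_0)^2\le(3-2\sqrt2)^2\,\beta_*H.$$

By (A.10), we also have $\xi_j\ge\delta_{\min}/\delta_{\max}-O(\epsilon^2)$. Hence $\mathrm{Var}_\pi\xi\le\frac14(1-\delta_{\min}/\delta_{\max})^2+O(\epsilon^2)$.

Together these bounds give $E\le(\kappa+C\epsilon)\lambda H$. Now (A.19) and (A.20) yield

$$e^{-2\eta}(1-2\epsilon)\le(1+\kappa+C\epsilon)(1+C\epsilon^2)\,\lambda/\Gamma^*,$$

which proves (A.7). Finally, $1/(1+(3-2\sqrt2)^2)=(3+2\sqrt2)/6$. □

## A.5 Proof of Theorem 3.4

**(i)** After rescaling $\epsilon$, we may assume $\bar\delta_i\le\min(\sigma_i,\sigma_b)$, so that the instance is $\epsilon$-hard. The function $\mathrm{eff}$ does not depend on $\epsilon$, and $\Gamma^*$ is a constant multiple of $\epsilon^2$. Below, $m_1,m_2\in(0,1)$ depend only on $(\bar\delta,\sigma)$.

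Take any fluid limit, with the notation of Appendix A.4. For small $\epsilon$, (A.7) gives $\Gamma(x(t))\ge\Lambda(t)\ge t\Gamma^*/2$. By (1), there is then $m_1$ such that $x_j(t)\ge m_1t$ for all $j$ and $u_i^2\ge m_1$ for all $i\ne b$.

Fix $0<\gamma\le m_1/4$, and let $\epsilon$ be small enough for this $\gamma$. Consider a regular $t$ with $Q(x(t))\le1+\gamma$ and $f_b>0$. By (A.9) and (A.13), $\sum_{j\in J}u_j^2\ge1-O(\epsilon)$. Hence $J$ contains every non-best design.

The caps $c=e^\eta r$ satisfy $c_j\ge m_1$ and $1<\sum_jc_j\le1+2\gamma$. Every $\pi\in\Pi_c$ therefore has $\pi_j\ge c_j-2\gamma\ge m_1/2$. Two of the gaps differ and $\Lambda(t)/x_b\ge\Gamma^*/2$, so (A.10) gives $\mathrm{Var}_\pi\theta\ge m_2\epsilon^2$. Also $a_jf_j\le\lambda\le3\epsilon^2$ by (A.8) and (A.9). Now (A.18) implies

$$f_b\,m_2\epsilon^2\le(2\gamma+C\epsilon)\lambda\le9\gamma\epsilon^2.$$

Thus $f_b\le9\gamma/m_2$ at every regular $t$ with $Q\le1+\gamma$. If $\gamma$ is small enough in terms of $m_1$ and $m_2$, then at all such times

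$$\frac{d}{dt}Q(x(t))=2\sum_{i\ne b}\frac{u_i^2f_i}{x_i}-\frac{2Qf_b}{x_b}\ge\frac2t\Big[m_1(1-f_b)-\frac{2f_b}{m_1}\Big]\ge\frac{m_1}t.$$

Suppose $Q(x(1))<1+\gamma$. Going backward from $t=1$, the locally Lipschitz function $Q(x(t))$ can only decrease, so it stays below $1+\gamma$. It follows that $Q(x(t))\le Q(x(1))+m_1\log t$, which is negative for small $t$. This is impossible.

All limit points of $\alpha^{(n)}$ therefore lie in the compact set $\{\alpha:\min_j\alpha_j\ge m_1,\ Q(\alpha)\ge1+\gamma\}$. This set does not depend on $\epsilon$ and excludes $\alpha^*$, so $\mathrm{eff}$ is bounded away from one on it. Decreasing $\gamma$ if necessary gives both claims.

**(ii)** With unit variances, $z_j=\delta_j^2(p_j^3+q_j^3)\in[\delta_j^2/4,\delta_j^2]$. Thus $z_j\ge20$, and $\omega>1-1/\log21>2/3$ for every pair.

Consider a late iteration at which $b$ is sampled, and take $i$ as in (A.6). Since $\beta_i>0$, (A.4) gives $Y_i/z_i>1/2$. As $Y_i/z_i\le4q_i^2$, we get $q_i=N_i/(N_i+N_b)>1/3$. So $N_i>N_b/2$ and $v_i\ge N_b/2$.

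For every $j\ne b$, we also have $v_j=2R_j/z_j\le4N_j$. By (A.1) and (A.6),

$$\tfrac14N_b\log(1+M/4)\le G_i(N)\le(1+o(1))\,G_j(N)\le(2+o(1))N_j\log(1+M^2).$$

Since $1+M^2\le(1+M/4)^3$, this gives $N_b\le(24+o(1))N_j$ for all $j$. The proportion $\alpha_b^{(n)}$ increases only at such iterations. Hence $\limsup_n\alpha_b^{(n)}\le24/M$. Because $\Gamma(\alpha)\le M\alpha_b/2$, we obtain $\limsup_n\Gamma(\alpha^{(n)})\le12$.

On the other hand, give one third of the budget to $b$, one third to the design with gap $\sqrt M$, and divide the rest equally. This allocation has rate $M/12$. Therefore $\Gamma^*\ge M/12$, and the claim follows. □
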